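\documentclass[11pt,leqno]{article}
\usepackage{mathptmx}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\W}[1]{\ensuremath{\mathrm{W}[\mathrm{#1}]}}
\newcommand{\score}[2]{\mathit{score}^{#1}(#2)}
\newcommand{\maj}{\mathit{maj}}
\newcommand{\hit}{\mathit{hit}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\problem}[4]{\begin{description}\setlength{\itemsep}{0pt}
\item[Name] #1\item[Instance] #2\item[Parameter] #3\item[Question] #4
\end{description}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Constructive Control by Adding or Deleting Candidates\\
in Bucklin and Fallback Voting Is W[3]-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Six problems of control by adding or deleting candidates or voters are known to
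be \W{2}-hard in Bucklin and fallback voting, in the unique-winner model and
parameterized by the chair's budget. We sharpen all six results. The two
constructive candidate problems are \W{3}-hard. They are equivalent to Partition
Set Cover under parameterized reductions and belong to \W{SAT}. The two
destructive candidate problems are equivalent to Maximum $k$-Coverage. The two
constructive voter problems are \W{2}-complete. We also answer a question of
Erd\'elyi and Fellows: when the parameter is the budget plus the number of voters,
constructive control by adding candidates is \W{1}-complete and the other three
candidate problems are in FPT.
\end{abstract}

\section{Introduction}

Whoever organizes an election often decides who takes part in it. A committee
chair draws up the shortlist, and the operator of a rank-aggregation service
chooses the items and the sources to be consulted. A few such decisions may change
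the winner. One would like it to be computationally hard to find them.

Parameterized complexity measures this protection in the case where the organizer
can afford only a small number $k$ of changes. Erd\'elyi and Fellows~\cite{EF10a}
proved six control problems for fallback voting to be \W{2}-hard with
parameter~$k$. Their common lower bound leaves open whether the six attacks are
equally difficult.

We show that they are not, unless $\W{2}=\W{3}$. Making a candidate the unique
winner by adding or deleting \emph{voters} is \W{2}-complete, whereas doing so by
adding or deleting \emph{candidates} is \W{3}-hard. For each of the six problems we
give a covering problem to which it is equivalent under parameterized reductions.
We then classify the four candidate problems with the number of voters as a
parameter, both alone and together with~$k$. The combined parameterization was posed
as an open question in~\cite{EF10a}. All results hold for fallback voting and for
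its special case Bucklin voting.

\section{Preliminaries}

Constructive control goes back to Bartholdi, Tovey, and Trick~\cite{BTT92},
destructive control to Hemaspaandra, Hemaspaandra, and Rothe~\cite{HHR07}, and
fallback voting to Brams and Sanver~\cite{BS09}. The \W{2}-hardness results
of~\cite{EF10a} were extended to Bucklin voting in~\cite{EF10b} and in the
comprehensive study of Erd\'elyi, Fellows, Rothe, and Schend~\cite{EFRS15}. To our
knowledge, neither hardness for a higher level of the W-hierarchy nor
\W{2}-completeness has been shown for any of the six problems. For comparison,
constructive control by adding or deleting candidates in Copeland elections is
\W{2}-complete~\cite{BU09}.

The closest work on elections with few voters is by Chen, Faliszewski, Niedermeier,
and Talmon~\cite{CFNT17}. They treat $t$-approval, $t$-veto, Borda, Copeland, and
maximin, and they accompany their \W{1}-hardness results by XP algorithms. We adapt
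two of their techniques, as indicated below.

\subsection{Elections and Electoral Control}

An election $(C,V)$ has a set $C$ of candidates and a list $V$ of votes. A vote
lists, in order of preference, the candidates its voter approves of. When only some
candidates participate, the others are struck from every vote. We write $m$ for the
number of all candidates in an instance, including those that may be added. In
candidate control we write $n$ for the number of voters.

\begin{definition}[\cite{BS09}]
The \emph{level $\ell$ score} $\score{\ell}{d}$ of a participating candidate $d$ is
the number of votes having $d$ among their first $\ell$ entries. Let
$\maj=\lfloor |V|/2\rfloor+1$, let $q_\ell=\maj$ for $1\le\ell\le m$, and let
$q_{m+1}=0$. The \emph{decisive level} is the least $\ell\in\{1,\dots,m+1\}$ such
that $\score{\ell}{d}\ge q_\ell$ for some participating~$d$. The \emph{fallback
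winners} are the candidates with the highest score on the decisive level.
\emph{Bucklin voting} is the case in which every vote lists all candidates.
\end{definition}

Level $m+1$ expresses the usual provision that approval scores decide if nobody
ever reaches a majority. We use the unique-winner model throughout.

\problem{Constructive Control by Adding Candidates.}
{Disjoint sets $C$ of qualified candidates and $D$ of spoilers, votes $V$ over
$C\cup D$, a candidate $c\in C$, and a budget $k\ge0$.}
{$k$, unless stated otherwise.}
{Does some $H\subseteq D$ with $|H|\le k$ make $c$ the unique winner of
$(C\cup H,V)$?}

In control by \emph{deleting candidates}, the chair removes at most $k$ members of
$C-\{c\}$. In control by \emph{adding voters}, the chair adds at most $k$ voters
from a given list of unregistered voters, and in control by \emph{deleting voters}
the chair removes at most $k$ voters. In each case the \emph{pool} $P$ is the set of
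candidates or voters from which the chair chooses. The \emph{destructive} problems
ask that $c$ not be the unique winner. In this paper, ``candidate control'' refers
only to adding and deleting.

\begin{lemma}\label{lem:win}
Let $c$ be a participating candidate. Below, $d$ ranges over the other
participating candidates and $\ell$ over $\{1,\dots,m+1\}$.
\begin{enumerate}
\item[(a)] $c$ is the unique winner if and only if, for some $\ell$, we have
$\score{\ell}{c}\ge q_\ell$ and all $d$ satisfy
$\score{\ell-1}{d}<\maj$ and $\score{\ell}{d}<\score{\ell}{c}$.
\item[(b)] $c$ is not the unique winner if and only if, for some $\ell$ and $d$, we
have $\score{\ell-1}{c}<\maj$ and
$\score{\ell}{d}\ge\max\{q_\ell,\score{\ell}{c}\}$.
\item[(c)] Suppose there are $2M+1$ voters, $\score{L-1}{c}\le M$, and
$\score{L}{c}=M+1$. Then $c$ is the unique winner if and only if
$\score{L}{d}\le M$ for all~$d$.
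\end{enumerate}
\end{lemma}

\begin{proof}
For the ``only if'' parts of (a) and (b), take the decisive level, and in (b) take a
winner $d\ne c$. Conversely, either condition implies that the decisive level is at
most~$\ell$. If it equals $\ell$, the conclusion is immediate. If it is smaller,
some candidate has a majority there. In (a) that candidate can only be $c$, and in
(b) it cannot be~$c$. Part (c) follows from (a) and (b) with $\ell=L$.
\end{proof}

\subsection{Parameterized Complexity}

A problem is in FPT if an instance $I$ with parameter $k$ can be decided in time
$f(k)|I|^{O(1)}$ for a computable~$f$. A \emph{reduction} is a many-one reduction
with such a running time whose output parameter is bounded by a computable function
of~$k$. Two problems are \emph{equivalent} if each reduces to the other. We have
\[
\mathrm{FPT}\subseteq\W{1}\subseteq\W{2}\subseteq\W{3}\subseteq\cdots
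\subseteq\W{SAT}\subseteq\W{P}\subseteq\mathrm{XP}.
\]
We use the following known results.
\begin{enumerate}
\item Weighted Satisfiability asks whether a Boolean formula has a satisfying
assignment with exactly $k$ true variables, with parameter~$k$. It is
\W{SAT}-complete. Its restriction to formulas
\begin{equation}\label{eq:w3}
\bigwedge_j\ \bigvee_h\ \bigwedge_{y\in N_{j,h}}\neg y,
\end{equation}
where the $N_{j,h}$ are sets of variables, is \W{3}-complete
(see~\cite{DF99} and~\cite[Chapter~7]{FG06}).
\item Given a nondeterministic single-tape Turing machine and a parameter $s$, it is
\W{1}-complete to decide whether the machine accepts the empty input within $s$
steps~\cite{CCDF97,FG06}. The alphabet and the state set are part of the input and
may be large.
\item Feasibility of integer linear programs is in FPT when parameterized by the
number of variables~\cite{Len83}.
\end{enumerate}

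\subsection{Graphs and Set Systems}

Multicolored Clique asks, for a graph whose vertices are partitioned into classes
$U_1,\dots,U_h$, whether some clique has a vertex in every class. It is
\W{1}-complete with parameter~$h$~\cite{FHRV09}.

For a list $\F$ of sets, let $\hit_\F(H)$ be the number of its members that
intersect~$H$. Lists may contain repetitions and the empty set.

\problem{Partition Hitting Set.}
{A set $B$, lists $\F_1,\dots,\F_r$ of subsets of $B$, integers $t_1,\dots,t_r$, and
$k\ge0$.}
{$k$.}
{Is there an $H\subseteq B$ with $|H|\le k$ and $\hit_{\F_j}(H)\ge t_j$ for all $j$?}

The case $r=1$ is \emph{Partial Hitting Set}. If in addition $t_1=|\F_1|$, we obtain
\emph{Hitting Set}, which is \W{2}-complete~\cite{FG06}. Exchanging the roles of sets
and elements turns Partition Hitting Set into unweighted \emph{Partition Set
Cover}~\cite{IV18}, and Partial Hitting Set into \emph{Maximum $k$-Coverage}
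(see~\cite{BPS16}).

It is convenient to have an algebraic form of these problems. Let $B_1,\dots,B_K$
be disjoint nonempty sets with union $B$, where $K\ge1$. A \emph{selection} is a set
$X\subseteq B$ with exactly one element in each~$B_i$. For $Q\subseteq B$, the
\emph{box} $\chi_Q$ is the function on selections that is $1$ if $X\subseteq Q$ and
$0$ otherwise. Thus a box imposes a separate restriction on each of the $K$ choices.
A \emph{box sum} is an explicitly listed sum of terms~$\pm\chi_Q$. Since $\chi_B=1$
and $\chi_Q\chi_{Q'}=\chi_{Q\cap Q'}$, an integer $a$ is a box sum with $|a|$ terms,
and the product of box sums with $s$ and $s'$ terms is a box sum with $ss'$ terms.

\problem{Box Inequalities.}
{Sets $B_1,\dots,B_K$ as above and box sums $f_1,\dots,f_r$, where $r\ge1$.}
{$K$.}
{Is there a selection $X$ with $f_j(X)\ge0$ for all $j$?}

Often $B_1,\dots,B_k$ will be disjoint copies of a set $Y$, or of $Y\cup\{\bot\}$,
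where $\bot$ stands for choosing nothing. We then let $\Delta$ be the sum, over all
$i<i'\le k$ and $y\in Y$, of the box stating that $y$ is chosen in both $B_i$
and~$B_{i'}$. A selection is \emph{proper} if $\Delta(X)=0$. Otherwise
$\Delta(X)>0$.

\begin{lemma}\label{lem:normal}
Given a box sum $f$, one can compute in polynomial time a list $\F$ of subsets of $B$
and an integer $a$ such that $f(X)=\hit_\F(X)-a$ for all selections~$X$.
\end{lemma}

\begin{proof}
A negative term has this form, because $-\chi_Q(X)=\hit_{(B-Q)}(X)-1$. For a positive
term $\chi_Q$, put
\[
Q_i=\bigcup_{h<i}(B_h\cap Q)\ \cup\ (B_i-Q)\ \cup\ \bigcup_{h>i}B_h .
\]
A selection lies in $Q_i$ exactly if $i$ is the first index at which it leaves~$Q$.
Hence $\chi_Q=1-\sum_{i=1}^K\chi_{Q_i}$, a constant plus negative terms. Now
concatenate the lists and add up the constants.
\end{proof}

\begin{lemma}\label{lem:box}
Box Inequalities is equivalent to Partition Hitting Set, and its case $r=1$ is
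equivalent to Partial Hitting Set. Box Inequalities is \W{3}-hard and belongs to
\W{SAT}.
\end{lemma}

\begin{proof}
Given a Partition Hitting Set instance, where we may assume $k\ge1$, take $k$ copies
of its ground set extended by~$\bot$. Let $Q_S$ consist of all copies of $\bot$ and
of the elements outside~$S$. Then $f_j=\sum_{S\in\F_j}(1-\chi_{Q_S})-t_j$ expresses
the $j$th requirement. Here we may assume $0\le t_j\le|\F_j|+1$, so $f_j$ has
polynomial size.

Conversely, write $f_j=\hit_{\F_j}-a_j$ by Lemma~\ref{lem:normal}, and set
$t_j=\max\{a_j,0\}$ and $k=K$. Let $N=|\F_1|+1$. Append $N$ copies of every $B_i$ to
$\F_1$ and increase $t_1$ by~$KN$. A set missing some $B_i$ hits fewer than $KN$
members of the new list. So every solution is a selection, and for selections the
requirements say that all $f_j$ are nonnegative. Both reductions preserve~$r$.

For \W{3}-hardness, consider a formula~\eqref{eq:w3} and $k\ge1$. Take $k$ copies of
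its variable set, and let $Q_{j,h}$ consist of all copies of variables outside
$N_{j,h}$. The inequality $-\Delta\ge0$ says that $k$ distinct variables are chosen.
The inequalities $\sum_h\chi_{Q_{j,h}}-1\ge0$, one for each $j$, say that setting
exactly these variables to true satisfies the formula.

Finally, each requirement of Partition Hitting Set is a threshold function of
disjunctions of the variables ``$b\in H$''. Carry-save addition yields, in polynomial
time, fan-in-two circuits of logarithmic depth for threshold functions, and hence
formulas of polynomial size. Adding $k$ dummy variables turns ``at most $k$'' into
``exactly $k$''. This is a reduction to Weighted Satisfiability.
\end{proof}

\section{Results}

\begin{table}[t]
\centering\small
\begin{tabular}{|l||l|l|l|}
\hline
Control problem & Parameter $k$ & Parameter $n$ & Parameter $n+k$\\ \hline\hline
Constr., adding candidates & \W{3}-hard$^{\,a}$ & \W{1}-complete & \W{1}-complete\\ \hline
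Constr., deleting candidates & \W{3}-hard$^{\,a}$ & \W{1}-complete & FPT\\ \hline
Destr., adding candidates & $\equiv$ Max.\ $k$-Coverage & FPT & FPT\\ \hline
Destr., deleting candidates & $\equiv$ Max.\ $k$-Coverage & FPT & FPT\\ \hline
Constr., adding voters & \W{2}-complete & (FPT) & (FPT)\\ \hline
Constr., deleting voters & \W{2}-complete & (FPT) & (FPT)\\ \hline
\end{tabular}
\caption{\label{tab}Results for both Bucklin and fallback voting. For parameter $k$,
each problem was known to be \W{2}-hard~\cite{EF10a,EF10b,EFRS15}. Problems marked
$a$ are equivalent to Partition Set Cover and lie in \W{SAT}. Entries in parentheses
follow by exhaustive search, with $n$ counting unregistered voters too.}
\end{table}

Table~\ref{tab} collects our results. We prove every upper bound for fallback voting
and every lower bound for Bucklin voting, so each statement applies to both systems.

Each hardness construction has a level $L$ and a budget $k$, and we write down only
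the \emph{head} of each vote. The symbol $*^j$ stands for $j$ new qualified
candidates, called \emph{fillers}. Different votes have different fillers, even if
their heads are written alike. The head is followed by $L+k+1$ further fillers and
then by all remaining candidates. Consequently, after at most $k$ additions or
deletions, a filler has level $L+1$ score at most one. Any other candidate can score
on the first $L+1$ levels only in votes whose heads contain it.

\subsection{Candidate Control}

We begin with the upper bound for parameter $k$.

\begin{lemma}\label{lem:upper}
In fallback voting, constructive control by adding or by deleting candidates reduces
to Box Inequalities. The two destructive problems reduce to the case $r=1$.
\end{lemma}

\begin{proof}
We may assume $m\ge2$. Let $B_1,\dots,B_k$ be copies of $P\cup\{\bot\}$, so that proper
selections describe the chair's possible actions. One more set $B_{k+1}$ is
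specified below. For $\gamma\in B_{k+1}$, let $e_\gamma$ be the box stating that
$\gamma$ is chosen.

Fix a candidate $d$ and a vote $v$ that lists~$d$. Split $P\cup\{\bot\}$ into three
possibly empty parts: $P\cap\{d\}$, the members of $P$ ahead of $d$ in $v$, and the
rest. Prescribing a part for each of the $k$ choices gives $3^k$ boxes that partition
the selections. For a proper selection, its box determines whether $d$ participates
and, if so, the position of $d$ in~$v$. Summing the appropriate boxes over all $v$
gives a box sum $\sigma_{d,\ell}$ with at most $n3^k$ terms. On proper selections it
equals the resulting level $\ell$ score of $d$, taken to be $0$ if $d$ is absent.
Likewise, there is a box sum $\pi_d$ with at most $2^k$ terms that is $1$ if $d$
participates and $0$ otherwise.

In the constructive case let $B_{k+1}=\{1,\dots,m+1\}$. We require $-\Delta\ge0$ and,
for all $\ell$ and all $d\ne c$,
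\[
e_\ell(\sigma_{c,\ell}-q_\ell)\ge0,\qquad
e_\ell\pi_d(\maj-1-\sigma_{d,\ell-1})\ge0,\qquad
e_\ell\pi_d(\sigma_{c,\ell}-\sigma_{d,\ell}-1)\ge0.
\]
This is the condition of Lemma~\ref{lem:win}(a) for the chosen level.

In the destructive case let $B_{k+1}$ consist of all $\gamma=(d,\ell,a,b,s)$ with
$d\ne c$, $1\le\ell\le m+1$, $a,b,s\in\{0,\dots,n\}$, $a<\maj$, and
$s\ge\max\{q_\ell,b\}$. This set is nonempty since $q_{m+1}=0$. The single inequality is
\[
-\Delta-\sum_\gamma e_\gamma\Bigl((1-\pi_d)^2+(\sigma_{c,\ell-1}-a)^2
+(\sigma_{c,\ell}-b)^2+(\sigma_{d,\ell}-s)^2\Bigr)\ \ge\ 0.
\]
It holds exactly if the selection is proper and the four squares of the chosen
$\gamma$ vanish. So Lemma~\ref{lem:win}(b) gives correctness. In both cases the box
sums can be written out in time $2^{O(k)}(m+n)^{O(1)}$.
\end{proof}

The reductions of~\cite{EF10a} add or delete candidates in order to move one other
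candidate across a critical level. We use the same mechanism for many rivals at once,
each with a counter of its own. The next two lemmas supply the surrounding election.

\begin{definition}
A \emph{test system} consists of disjoint nonempty sets $B_1,\dots,B_K$ ($K\ge1$) with
union $B$, a set $R$ of rivals disjoint from $B$, a list $T$ of heads made up of
fillers and members of $B\cup R$, and \emph{allowances}
$\alpha\colon B\cup R\to\{0,\dots,|T|\}$. Its level is $L=2|B|+|R|+2$.

For $A\subseteq B$ and $y\in A\cup R$, let $s_A(y)$ be the number of heads in $T$ that
have $y$ among their first $L$ entries once $B-A$ is struck out. The set $A$
\emph{passes} if $s_A(y)\le\alpha(y)$ for all $y\in A\cup R$.
\end{definition}

\begin{lemma}\label{lem:add}
From a test system one can construct in polynomial time an instance of constructive
control by adding candidates in Bucklin voting, with budget $K$ and $2(|T|+K)+1$
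voters, that is a yes-instance if and only if some selection passes.
\end{lemma}

\begin{proof}
Let $M=|T|+K$. The spoilers are the members of~$B$. The qualified candidates are the
distinguished candidate $c$, new candidates $g_1,\dots,g_K$, the rivals, and the
fillers. There are $2M+1$ votes:
\begin{enumerate}
\item One vote for each head in $T$.
\item For each $i$, one vote with head $B_i\ \ {*^{L-1}}\ \ g_i$.
\item One vote with head ${*^{L-1}}\ \ c$.
\item $M$ votes whose heads all contain $c,g_1,\dots,g_K$. In addition, each $y\in R$
occurs in $M-\alpha(y)$ of these heads and each $y\in B$ in $M-1-\alpha(y)$ of them.
\end{enumerate}
The heads in group~4 have length at most $1+K+|B|+|R|\le L-1$.

Suppose a set $A\subseteq B$ with $|A|\le K$ is added. Then $\score{L-1}{c}=M$ and
$\score{L}{c}=M+1$. By Lemma~\ref{lem:win}(c), the chair succeeds exactly if all other
level $L$ scores are at most~$M$. This holds for fillers. Candidate $g_i$ has level
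$L$ score $M$ if $A$ meets $B_i$, and $M+1$ otherwise. So the conditions on the $g_i$
say that $A$ is a selection. In that case each $y\in A$ receives one point from
group~2, and every $y\in A\cup R$ has level $L$ score $M-\alpha(y)+s_A(y)$. These
scores are all at most $M$ exactly if $A$ passes.
\end{proof}

Deleting requires more care, since the chair may also remove rivals and fillers and
may aim at a different decisive level.

\begin{lemma}\label{lem:del}
From a test system and integers $k_i$ with $0\le k_i\le|B_i|$ one can construct in
polynomial time an instance of constructive control by deleting candidates in Bucklin
voting, with budget $k=\sum_ik_i$ and $2(|T|+2K)+1$ voters, that is a yes-instance if
and only if $B-H$ passes for some $H\subseteq B$ with $|H\cap B_i|=k_i$ for all~$i$.
\end{lemma}

\begin{proof}
Let $M=|T|+2K$. Besides $B$, $R$, and the fillers, we use the distinguished candidate
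$c$, a set $Z$ of $k+1$ new candidates in a fixed order, and disjoint sets $Y_i$ of new
candidates with $|Y_i|=L-1+k_i-|B_i|$. Note that $0\le|Y_i|<L$. There are $2M+1$ votes:
\begin{enumerate}
\item One vote for each head in $T$.
\item For each $i$, one vote with head $B_i\ \ Y_i\ \ c$. Here $c$ is in position
$L+k_i$.
\item For each $i$, one vote with head $Y_i\ \ {*^{L-|Y_i|}}\ \ Z$.
\item $M+1$ votes. Candidate $c$ occurs in $M+1-K$ of their heads, each $z\in Z$ in $M$,
each $y\in R$ in $M-\alpha(y)$, and each $y\in B$ in $M-1-\alpha(y)$.
\end{enumerate}
The heads in group~4 have length at most $k+2+|B|+|R|\le L$. Candidate $c$ occurs in
exactly $M+1$ heads altogether.

Call a set $H$ of candidates \emph{tight} if it consists of exactly $k_i$ members of
each $B_i\cup Y_i$ and nothing else. We claim that every successful deletion set $H$ is
tight. Some member of $Z$ survives. The first survivor is in position at most $L+1$ in
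group~3, so its level $L+1$ score is at least $M+1$. The level $L+1$ score of $c$ is at
most $M+1$. By Lemma~\ref{lem:win}(b) with $\ell=L+1$, success therefore requires
$\score{L}{c}=M+1$. Hence $c$ is among the first $L$ entries of every vote in group~2,
which means that $|H\cap(B_i\cup Y_i)|\ge k_i$ for all~$i$. These sets are disjoint and
$|H|\le\sum_ik_i$, so $H$ is tight.

Now let $H$ be any tight set. After its deletion, $c$ is in position exactly $L$
throughout group~2. Thus $\score{L-1}{c}\le M$ and $\score{L}{c}=M+1$, and the chair
succeeds exactly if all other level $L$ scores are at most~$M$. Fillers and members of
the $Y_i$ score at most $2\le M$. If $H$ meets some $Y_i$, then the first member of $Z$
scores at least $M+1$ and the chair fails. Otherwise $H\subseteq B$, and every member of
$Z$ scores~$M$. With $A=B-H$, each $y\in A$ then receives one point from group~2, and
every $y\in A\cup R$ scores $M-\alpha(y)+s_A(y)$. So the chair succeeds exactly if $A$
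passes.
\end{proof}

\begin{theorem}\label{thm:main}
In Bucklin and in fallback voting, constructive control by adding candidates and
constructive control by deleting candidates, parameterized by the budget, are
\W{3}-hard. They are equivalent to Partition Set Cover and belong to \W{SAT}.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:box} and~\ref{lem:upper}, it suffices to reduce Box Inequalities to
the two Bucklin problems. Let $B_1,\dots,B_K$ and $f_1,\dots,f_r$ be given. We build test
systems on these sets with $R=\{d_1,\dots,d_r\}$ and $\alpha(b)=|T|$ for all $b\in B$.
If an allowance defined below is negative, the corresponding inequality is
unsatisfiable and we output a fixed no-instance. An allowance above $|T|$ is lowered to
$|T|$, which does not affect passing.

For adding candidates, write $f_j=\hit_{\F_j}-a_j$ by Lemma~\ref{lem:normal}. For every
$j$ and every $S\in\F_j$, put the head
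\[
S\ \ {*^{L-1}}\ \ d_j
\]
into $T$, and let $\alpha(d_j)=|\F_j|-a_j$. If only a selection $X$ of $B$ is present,
$d_j$ is among the first $L$ entries of this head exactly if $X$ misses~$S$. Hence
$s_X(d_j)=|\F_j|-\hit_{\F_j}(X)$, and $X$ passes if and only if $f_j(X)\ge0$ for all~$j$.
Apply Lemma~\ref{lem:add}.

For deleting candidates, write $-f_j=\hit_{\F'_j}-a'_j$. For every $j$ and every
$S\in\F'_j$, put the head
\[
S\ \ {*^{L-|S|}}\ \ d_j
\]
into $T$, and let $\alpha(d_j)=a'_j$. If a selection $X$ is struck out, $d_j$ is among
the first $L$ entries of this head exactly if $X$ meets~$S$. Hence
$s_{B-X}(d_j)=\hit_{\F'_j}(X)$, and $B-X$ passes if and only if $f_j(X)\ge0$ for all~$j$.
Apply Lemma~\ref{lem:del} with all $k_i=1$. In both cases the budget is~$K$.
\end{proof}

\begin{theorem}\label{thm:destr}
In Bucklin and in fallback voting, destructive control by adding candidates and
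destructive control by deleting candidates, parameterized by the budget, are
equivalent to Maximum $k$-Coverage.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:box} and~\ref{lem:upper}, it suffices to reduce Partial Hitting Set to
the two Bucklin problems. Let $(B,\F,t,k)$ be an instance. We may assume $1\le t\le|\F|$
and $k\le|B|$. The candidates are the members of $B$, the distinguished candidate $c$, a
candidate $w$, and fillers. The budget is~$k$.

For adding candidates, append an empty set to $\F$ and let $M$ be the length of the new
list, so that $t+1\le M$. Let $L=2$, let $B$ be the set of spoilers, and take the
following $2M+1$ votes:
\begin{enumerate}
\item For each $S\in\F$, one vote with head $S\ \ {*^1}\ \ c$.
\item $t+1$ votes with head $c\ \ w$.
\item $M-t$ votes with head ${*^1}\ \ w$.
\end{enumerate}
After a set $H$ is added, nobody has a majority on level~1. On level~2, candidate $w$
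scores $M+1$, candidate $c$ scores $M+1+t-\hit_\F(H)$, and everyone else scores at
most~$M$. So $c$ fails to be the unique winner exactly if $\hit_\F(H)\ge t$.

For deleting candidates, let $L=|B|+2$ and $M=(k+1)|\F|$, and take the following $2M+1$
votes:
\begin{enumerate}
\item For each $S\in\F$, $k+1$ votes with head $S\ \ {*^{L-|S|}}\ \ w$.
\item $M+1-(k+1)t$ votes with head $w\ \ {*^{L-2}}\ \ c$.
\item $(k+1)t$ votes with head ${*^{L-1}}\ \ c$.
\end{enumerate}
We claim that $(B,\F,t,k)$ has a solution if and only if the chair can succeed.

From left to right: Delete a solution $H\subseteq B$. Then $\score{L-1}{c}=0$ and
$\score{L}{w}\ge M+1=\score{L}{c}$, so $c$ is not the unique winner.

From right to left: Suppose there is no solution, and let any set $H$ of at most $k$
candidates other than $c$ be deleted. Then $\hit_\F(H\cap B)\le t-1$. A vote of group~1
can give $w$ a point on level $L$ only if its set $S$ is hit or one of its own fillers is
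deleted. Thus, if $w$ survives,
\[
\score{L}{w}\le M+1-(k+1)t+(k+1)(t-1)+k=M.
\]
Fillers and members of $B$ also score at most $M$ on level $L$, while $c$ scores $M+1$.
Hence $c$ remains the unique winner.
\end{proof}

We turn to the number of voters. The hardness proof below represents a clique by vertex
and edge candidates, following the multicolored clique technique of~\cite{CFNT17}. The
membership proof uses a range-counting table of bounded depth, in the spirit of the
multilevel structures of Bentley and Maurer~\cite{BM80}.

\begin{theorem}\label{thm:w1}
In Bucklin and in fallback voting, constructive control by adding candidates and
constructive control by deleting candidates are \W{1}-complete with parameter~$n$.
Constructive control by adding candidates is also \W{1}-complete with parameter $n+k$.
\end{theorem}

\begin{proof}
\emph{Hardness.} Take a Multicolored Clique instance with classes $U_1,\dots,U_h$, and let
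$E_{ij}=E_{ji}$ be the set of edges between $U_i$ and~$U_j$. We may assume that $h\ge2$
and that no $E_{ij}$ with $i\neq j$ is empty. The sets $B_1,\dots,B_K$ of our test system
are the $U_i$ and these $E_{ij}$, so $K=h+\binom h2$. Let $R=\emptyset$. For each ordered
pair $(i,j)$ with $i\ne j$, write $U_i=\{u_1,\dots,u_p\}$, let $E(u)$ be the set of edges
of $E_{ij}$ incident to $u$, and put the two heads
\[
{*^{L-1}}\ \ E(u_1)\ \ u_1\ \cdots\ E(u_p)\ \ u_p
\qquad\text{and}\qquad
{*^{L-1}}\ \ E(u_p)\ \ u_p\ \cdots\ E(u_1)\ \ u_1
\]
into~$T$. Vertices have allowance $0$ and edges have allowance $|T|=2h(h-1)$.

A selection leaves one vertex and one edge in each head, in positions $L$ and $L+1$. It
passes exactly if the edge always comes first. Suppose it contains $u_a\in U_i$ and an
edge of $E_{ij}$ with endpoint $u_b\in U_i$. The edge comes first in the first head if and
only if $b\le a$, and in the second if and only if $b\ge a$. So a selection passes exactly
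if its edges join its vertices, that is, if it describes a multicolored clique.
Lemma~\ref{lem:add} now gives an instance of adding candidates with $n+k=O(h^2)$.
Lemma~\ref{lem:del} with $k_i=|B_i|-1$ gives an instance of deleting candidates with
$n=O(h^2)$.

\emph{Membership.} It suffices to treat parameter $n$, and we may assume $n\ge1$ and
$k\le m$. We construct, in FPT time, a nondeterministic machine whose number of steps is
bounded by a computable function of~$n$.

Let $\lambda_v$ be the length of vote $v$ in the input, spoilers included. Let $p_v(d)$ be
the position of $d$ in that vote, or $m+1$ if $d$ is not listed. Given the set $A$ of
participating candidates and $j\ge0$, call $u\in\{0,\dots,\lambda_v\}$ a \emph{$j$-cut} of
$v$ if exactly $j$ candidates $d\in A$ have $p_v(d)\le u$, or if $u=\lambda_v$ and fewer
than $j$ do. A $j$-cut always exists. For any $j$-cut $u$, a candidate $d\in A$ is among
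the first $j$ entries of the restricted vote if and only if $p_v(d)\le u$.

The machine guesses a level $\ell$ and $\delta=2n$ numbers
$u_{v,e}\in\{0,\dots,\lambda_v\}$, for $v\in V$ and $e\in\{0,1\}$. The number $u_{v,e}$ is
meant to be an $(\ell-e)$-cut of~$v$. The \emph{type} of a candidate $d$ is the vector
$\tau\in\{0,1\}^\delta$ with $\tau_{v,e}=1$ exactly if $p_v(d)\le u_{v,e}$. For each of the
sets $S=P$, $S=C-\{c\}$, and $S=\{c\}$, let $N_S(\tau)$ be the number of its members of
type~$\tau$. Assume for the moment that the machine can compute these numbers.

For each $\tau$, it guesses the number $y_\tau$ of candidates of type $\tau$ to be added or
deleted, and it checks that $0\le y_\tau\le N_P(\tau)$ and $\sum_\tau y_\tau\le k$. In any
action with these counts, the number of participating candidates of type $\tau$ other than
$c$ is $N_{C-\{c\}}(\tau)+y_\tau$ for adding and $N_{C-\{c\}}(\tau)-y_\tau$ for deleting.
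From these numbers and the type of $c$, the machine checks that every $u_{v,e}$ is an
$(\ell-e)$-cut. If so, a participating candidate of type $\tau$ has level $\ell-e$ score
$\sum_v\tau_{v,e}$, and the machine can test the condition of Lemma~\ref{lem:win}(a).
Some guess is accepted if and only if the chair can succeed.

It remains to obtain the $N_S(\tau)$. A table indexed by all vectors $(u_{v,e})$ would be
too large, so we split the numbers into digits. Let $\beta\ge2$ be the least integer with
$\beta^\delta\ge2m+3$. Then $\beta^\delta\le2^\delta(\beta-1)^\delta\le2^\delta(2m+3)$.
Write $2p_v(d)$ and $2u_{v,e}+1$ with $\delta$ digits in base $\beta$, most significant
digit first. The two numbers differ, and $p_v(d)\le u_{v,e}$ holds exactly if the second
has the larger digit at the first place where they differ.

A \emph{key} assigns to each pair $(v,e)$ a nonempty string of at most $\delta$ digits.
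Candidate $d$ \emph{matches} the key if each of these strings differs from the equally
long prefix of $2p_v(d)$ in its last digit and nowhere else. The \emph{pattern} of the
match is the vector in $\{0,1\}^\delta$ that records for which $(v,e)$ this last digit is
larger in the key. A candidate matches at most
$(\delta\beta)^\delta\le(2\delta)^\delta(2m+3)$ keys. Hence the reduction can list, in FPT
time, all keys matched by some candidate. With each of them it stores, for all $S$ and
$\tau$, the number of members of $S$ that match it with pattern~$\tau$.

Given the $u_{v,e}$, consider the $\delta^\delta$ keys obtained by taking a nonempty prefix
of each $2u_{v,e}+1$. Every candidate matches exactly one of them, namely the one whose
prefixes end at the first differing digits. The pattern of this match is the candidate's
type. Therefore $N_S(\tau)$ is a sum of $\delta^\delta$ table entries, with unlisted keys
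contributing zero.

The machine looks up a key by reading its at most $\delta^2+\delta$ digits and separators.
Its state records the part read so far as long as this is a prefix of a listed key, and
records failure otherwise. All integers used are bounded in absolute value by
$2^{O(n)}m$. Each therefore fits into one tape symbol, and addition, subtraction,
comparison, and digit extraction can be built into the transition table. The number of
such operations and of tape cells is bounded by a computable function of $n$, and so is
the number of steps. The machine can be written down in time $f(n)m^{O(1)}$ for a
computable $f$, which completes the reduction.
\end{proof}

The remaining cases are tractable. The destructive algorithm is an application of the
signature technique of~\cite{CFNT17}.

\begin{theorem}\label{thm:fpt}
In Bucklin and in fallback voting, constructive control by deleting candidates is in FPT
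with parameter $n+k$. Destructive control by adding candidates and destructive control by
deleting candidates are in FPT with parameter~$n$.
\end{theorem}

\begin{proof}
For the constructive problem, we try every level $\ell$ in Lemma~\ref{lem:win}(a). Let $J$
consist of $c$ and all candidates that occupy one of the positions $\ell,\dots,\ell+k$ in
some vote. Then $|J|\le n(k+1)+1$. The \emph{class} of a candidate outside $J$ is the set
of votes in which its position is below~$\ell$.

Delete a set $H$ of at most $k$ candidates, and consider a survivor $d$ and a vote~$v$. If
the original position of $d$ is below $\ell$, then $v$ counts for $d$ on both levels
$\ell-1$ and~$\ell$. If it is above $\ell+k$, or if $d$ is unlisted, then $v$ counts on
neither level. Otherwise $d\in J$, and a candidate outside $J$ is ahead of $d$ in $v$
exactly if its class contains~$v$. Hence the condition of Lemma~\ref{lem:win}(a) for $\ell$
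depends only on $H\cap J$ and on the number of members of $H-J$ in each class. We mark
$J-\{c\}$ and $k$ candidates of each class, or the whole class if it is smaller. It
suffices to try all sets of at most $k$ marked candidates, and at most $n(k+1)+k2^n$
candidates are marked.

For the destructive problems, we try every $\ell$ and $d$ in Lemma~\ref{lem:win}(b). If $d$
is a spoiler, we add it and decrease $k$ by one, skipping $d$ if $k=0$. In any case we
remove $d$ from the pool. The \emph{signature} of a remaining pool candidate records, for
each vote, whether it is listed ahead of $c$ and whether it is listed ahead of~$d$. For each
of the at most $4^n$ signatures, a nonnegative integer variable counts the candidates with
that signature that are added or deleted. It is bounded by the number available, and the
variables sum to at most~$k$. The resulting positions of $c$ and $d$, in the votes that list
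them, are affine functions of these variables.

We try all sets $V_1,V_2$ of votes listing $c$ and all sets $V_3$ of votes listing $d$ such
that $|V_1|<\maj$ and $|V_3|\ge\max\{q_\ell,|V_2|\}$. There are at most $8^n$ choices. Linear
inequalities express that $V_1$, $V_2$, and $V_3$ are exactly the votes that count for $c$ on
level $\ell-1$, for $c$ on level $\ell$, and for $d$ on level $\ell$, respectively. The chair
can succeed if and only if one of these integer programs is feasible. Each has at most $4^n$
variables, so Lenstra's theorem applies.
\end{proof}

\subsection{Voter Control}

Adding or deleting one candidate can change a rival's score in many votes, whereas one
voter changes it by at most one. This keeps voter control inside \W{2}.

\begin{theorem}\label{thm:voters}
In Bucklin and in fallback voting, constructive control by adding voters and constructive
control by deleting voters, parameterized by the budget, are \W{2}-complete.
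\end{theorem}

\begin{proof}
Both problems are \W{2}-hard in fallback voting~\cite{EF10a} and in Bucklin
voting~\cite{EF10b,EFRS15}. For membership we reduce them to Hitting Set.

Let $B_1,\dots,B_k$ be copies of $P\cup\{\bot\}$, where $P$ is the pool of voters. Let
$B_{k+1}=\{1,\dots,m+1\}$, and let $B$ be the union of these sets. Say that an election
\emph{violates} $(\ell,d)$ if the requirement that Lemma~\ref{lem:win}(a) places on
candidate $d$ for level $\ell$ fails. For $d=c$ this means $\score{\ell}{c}<q_\ell$.

Fix $\ell$ and~$d$. Classify the voters in $P$ by whether they have $c$ among their first
$\ell$ entries, $d$ among their first $\ell-1$ entries, and $d$ among their first $\ell$
entries. Together with $\{\bot\}$ this gives at most nine parts. Prescribing a part for each
of the first $k$ choices and the value $\ell$ for the last gives at most $9^k$
boxes~$\chi_Q$. For proper selections, such a box determines the resulting number of voters
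and the three scores involved. It therefore determines whether $(\ell,d)$ is violated. If it
is, call $Q$ \emph{forbidden}. Do this for all $\ell$ and $d$, and also forbid each $Q$ for
which $\chi_Q$ is a term of~$\Delta$.

By Lemma~\ref{lem:win}(a), the chair can succeed if and only if some selection is contained
in no forbidden set. Such selections are exactly the sets of size at most $k+1$ that meet
$B_1,\dots,B_{k+1}$ and meet $B-Q$ for every forbidden~$Q$. This Hitting Set instance can be
constructed in FPT time.
\end{proof}

\section{Conclusions and Open Questions}

With the budget as parameter, constructive candidate control in Bucklin and fallback voting
is \W{3}-hard, while constructive control by adding or deleting voters is \W{2}-complete.
Unless $\W{2}=\W{3}$, the former therefore reduces neither to the latter nor to Dominating
Set, the source of the earlier hardness proofs.

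Theorems~\ref{thm:w1} and~\ref{thm:fpt} settle the question of~\cite{EF10a} on the budget
combined with the number of voters. Their other question, on voter control parameterized by
the budget and the number of candidates, has an elementary answer. The number of distinct
votes is bounded by a function of $m$, so trying all multisets of at most $k$ votes is an FPT
algorithm.

For parameter $k$ we have characterized the candidate problems up to equivalence, but we have
not shown them complete for a class of the W-hierarchy. Is constructive candidate control in
\W{3}, or is it hard for \W{4}? Is destructive candidate control in \W{2}? By
Theorems~\ref{thm:main} and~\ref{thm:destr}, these are precisely the corresponding questions
about Partition Set Cover and Maximum $k$-Coverage.

\end{document}
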